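# A Folk Theorem for Noisy Rational Expectations Equilibria with Compact Atomless Signal Spaces and Interdependent Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many agents, at least two, trade assets in random supply and learn from the price. We assume smooth, strictly concave utilities, interdependent values, and market clearing under full information. The private signals are atomless and have, with the supply, a positive continuous joint density. For compact signal spaces we determine the closure of the set of exact rational expectations equilibria with deterministic prices. It consists of all distributions of signals, prices and trades that clear the market and satisfy the obedience constraints of Bayes correlated equilibrium. For noncompact signal spaces, including the CARA-normal model, we prove that the closure contains those distributions of this kind which admit compactly supported obedient approximations.

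## 1. Introduction

Radner [19] proved that, with finitely many states of information, fully revealing rational expectations equilibria exist generically. Examples of Kreps [15] and Green [10] had shown that equilibria may fail to exist. Allen [2] extended Radner's theorem to signal spaces of small dimension. For signal spaces of large dimension, Jordan [14] constructed, in generic economies, discontinuous equilibria that are close to fully revealing. Allen and Jordan [3] survey this work and discuss the harder subject of partially revealing prices.

The usual model of partial revelation has a random supply. Grossman and Stiglitz [11], Hellwig [12] and Admati [1] found linear equilibria for exponential utilities and normal distributions, and Breon-Drish [7] relaxed normality. Pálvölgyi and Venter [18] discovered that the models of [11] and [12] also have families of discontinuous equilibria, some of them arbitrarily close to fully revealing. The papers [14] and [18] are the closest to ours. They construct particular equilibria and do not determine the whole equilibrium set.

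The difficulty is that information depends discontinuously on prices. One response is to weaken the equilibrium concept, as Dutta and Morris [9] do. Hervés-Beloso and Patriche [13, Section 4.2] consider agents who learn from prices that need not be fully revealing, in a model with finitely many states. They require a plan to lie only in the adherence of the information constraint, that is, in the closure of its graph. This suggests two questions. What is left of rational expectations after passing to the closure? Is every relaxed equilibrium close to an exact one?

In this paper we answer these questions for noisy markets with a continuum of signals. Every equilibrium distribution satisfies two linear conditions. The market clears, and each agent's trade is optimal given her signal, the price and the trade itself. The second condition is the obedience constraint of Bergemann and Morris [6], whose approach is applied to Gaussian markets in [5]. It describes the behaviour that could occur if the agents received arbitrary additional private information.

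We prove that **every distribution satisfying these two conditions is a limit of exact equilibria of the original economy**, in which the agents have no additional information and the price is a function of signals and supply. The hypotheses are:

- compact atomless signal spaces;
- a positive continuous joint density of signals and feasible supplies;
- smooth, strictly concave utilities with interior demands;
- market clearing under full information;
- interdependent values for every agent.

Wealth effects and any number of assets are allowed, and no genericity is assumed. One consequence is that a public price can inform one agent almost perfectly while telling the others almost nothing that they care about. For noncompact signal spaces we obtain the distributions that have compactly supported obedient approximations.

The proof writes encrypted recommendations into the fine digits of the price and uses the fine digits of the private signals as keys. Several of its ideas are borrowed:

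- private messages sent through a public announcement appear in Lehrer and Sorin [16];
- jointly controlled lotteries come from [4];
- approximate purification with diffuse information follows Milgrom and Weber [17];
- the use of Baire's theorem to pass from relaxed to exact solutions goes back to Cellina [8].

The main work here is to restore exact optimality and exact market clearing after each perturbation.

Section 2 fixes the notation and proves four lemmas. Section 3 contains the density theorem. Section 4 applies it to rational expectations equilibria, and Section 5 states what remains open.

## 2. Preliminaries and Notation

Measures are finite, positive and Borel unless stated otherwise. We write $\|\cdot\|$ for the total variation norm. We write $\|\cdot\|_{BL}$ for the supremum of the integrals of the $1$-Lipschitz functions bounded by $1$; this norm metrizes weak convergence on a separable metric space. Sets of measures carry the weak topology, and $\Delta(K)$ is the set of probability measures on $K$. Inequalities between densities hold almost everywhere.

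Let $n\ge2$ and $d\ge1$. For $i=1,\dots,n$, let $T_i$ be a locally compact separable metric space of *signals*, with a probability measure $\lambda_i$. Put $T=\prod_iT_i$ and $\lambda=\bigotimes_i\lambda_i$. The subscript $-i$ omits the $i$-th factor.

Let $P\subset\mathbb R^d$ be an open set of *prices*. Let $D_i\subset\mathbb R^d\times P$ be open, with nonempty convex sections $D_i(p)$ of *trades*. The set of feasible *supplies* is the open set
$$Z=\bigcup_{p\in P}\big(D_1(p)+\dots+D_n(p)\big).$$
We are given a probability distribution of $(t,z)$ on $T\times Z$ and *utilities* $U_i(x_i,p,t)$ on $D_i\times T$. Let $g_i$ and $H_i$ be the gradient and the Hessian of $U_i$ in $x_i$. The following assumptions are in force in Sections 2 and 3.

**(A1)** Each $\lambda_i$ is atomless and has full support. The distribution of $(t,z)$ has a continuous density $\rho>0$ on $T\times Z$ with respect to $\lambda\otimes dz$.

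**(A2)** The functions $U_i,g_i,H_i$ are continuous, and $H_i$ is negative definite. For all $t_i$, $p$ and compactly supported $\beta\in\Delta(T_{-i})$, the function $\int U_i(\cdot,p,t)\,\beta(dt_{-i})$ attains its maximum on $D_i(p)$. For each compact $C\subset D_i$, the function $t\mapsto\sup_C(|U_i|+|g_i|)$ has finite expectation.

By strict concavity the maximizer is unique. It is continuous in $(t_i,p,\beta)\in T_i\times P\times\Delta(K)$ for compact $K$, because a strict inequality between the value at a point and the values on a small sphere around it persists under perturbation. Let $x_i^*(t,p)$ be the maximizer when $t$ is known.

**(A3)** For each $(t,z)\in T\times Z$ there is $p\in P$ with $\sum_ix_i^*(t,p)=z$.

**(A4)** For all $i$, $t_i$ and $(x_i,p)\in D_i$, the vectors $g_i(x_i,p,t_i,t_{-i})$, $t_{-i}\in T_{-i}$, span $\mathbb R^d$.

Assumption (A4) is what we mean by interdependent values. For $d=1$ it says that $x_i^*(t,p)$ is never constant in $t_{-i}$.

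Put $Y_i=T_i\times D_i$, with points $y_i=(t_i,x_i,p)$, and write $g_i(y_i,t_{-i})$ when convenient. Put
$$\Omega=\{(t,p,x)\in T\times P\times(\mathbb R^d)^n:\ (x_i,p)\in D_i\text{ for all }i\}.$$
On $\Omega$, the letter $z$ denotes $\sum_ix_i$. For a measure $\nu$ on $\Omega$, we write $M\nu$ for the density of its $(t,z)$-marginal with respect to $\lambda\otimes dz$. Any statement about $M\nu$ includes its existence.

Let $\nu$ be a compactly supported measure on $\Omega$ or on $Y_i\times T_{-i}$, or a measure on $\Omega$ with $M\nu\le\rho$. Define the $\mathbb R^d$-valued Radon measure $e_i(\nu)$ on $Y_i$ by
$$\int\phi\,de_i(\nu)=\int\phi(y_i)\,g_i(y_i,t_{-i})\,d\nu,\qquad\phi\in C_c(Y_i).$$

**Definition 2.1** A measure $\nu$ on $\Omega$ is *obedient* if $e_i(\nu)=0$ for every $i$. It is an *outcome* if it is obedient and $M\nu=\rho$. An outcome is *pure* if, almost surely, $p$ is a Borel function of $(t,z)$ and each $x_i$ is a Borel function of $(t_i,p)$.

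For an outcome, obedience means $\mathbb E[g_i\mid t_i,x_i,p]=0$. By (A2), this says that $x_i$ maximizes expected utility conditional on $(t_i,x_i,p)$.

**Definition 2.2** Let $\mathcal O$ be the set of outcomes. Let $\mathcal S$ be the set of compactly supported obedient measures with $M\nu\le\rho$. Put $\mathcal O_c=\mathcal O\cap\operatorname{cl}\mathcal S$.

*Example 2.1* A continuous surjection between $\sigma$-compact metric spaces has a Borel right inverse. So (A3) gives a Borel clearing price $p^*(t,z)$, which we fix. The law $\nu^*$ of $(t,p^*,x^*(t,p^*))$ is the *full-information outcome*. All $g_i$ vanish $\nu^*$-almost everywhere, so every measure below $\nu^*$ is obedient. Restricting $\nu^*$ to compact sets shows that $\nu^*\in\mathcal O_c$.

To measure the failure of purity, put
$$V(\nu)=\inf_{\varphi}\int\min\{1,|p-\varphi(t,z)|\}\,d\nu+\sum_i\inf_{X_i}\int\min\{1,|x_i-X_i(t_i,p)|\}\,d\nu,$$
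where the infima are taken over Borel functions with values in $\mathbb R^d$.

**Lemma 2.1**

*(a) The sets $\mathcal O$ and $\mathcal O_c$ are nonempty closed convex subsets of the Polish space $\Delta(\Omega)$.*

*(b) If $T$ is compact, then $\mathcal O_c=\mathcal O$.*

*(c) The function $V$ is upper semicontinuous, and an outcome $\nu$ is pure if and only if $V(\nu)=0$.*

*Proof* (a) Convexity is clear, both sets contain $\nu^*$, and the condition $M\nu=\rho$ is closed. For $\phi\in C_c(Y_i)$, the function $\phi g_i$ is continuous and is dominated by an integrable function of $t$. The law of $t$ is fixed, so $\phi g_i$ is uniformly integrable on $\{M\nu=\rho\}$. Hence obedience passes to weak limits.

(b) Let $\nu\in\mathcal O$ and let $P'\subset P$ be compact. The restriction of $\nu$ to $\{p\in P'\}$ is obedient. Each $x_i$ is almost surely the maximizer for some belief in the compact set $\Delta(T_{-i})$, so this restriction has compact support. Now let $P'$ increase to $P$.

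(c) Continuous functions are dense among Borel functions for convergence in measure. So the infima may be taken over continuous functions, and $V$ is upper semicontinuous. An infimum vanishes exactly when the variable concerned is a limit in measure of functions of the given arguments. In that case it is itself such a function. $\square$

**Definition 2.3** Let $W\subset T_{-i}$ be open. A point $y\in Y_i$ is *$W$-flexible* if for each $h\in\mathbb R^d\setminus\{0\}$ there is $t_{-i}\in W$ with $h\cdot g_i(y,t_{-i})>0$.

At a flexible point, an error in the first-order condition can be cancelled by adding probability to suitable states.

**Lemma 2.2**

*(a) The set of $W$-flexible points is open.*

*(b) Let $Y$ be a compact set of $W$-flexible points. There are a constant $c$ and a Borel function $w(y,v,t_{-i})$, vanishing for $t_{-i}$ outside a compact subset of $W$, such that*
$$0\le w\le c|v|,\qquad\int w(y,v,t_{-i})\,g_i(y,t_{-i})\,d\lambda_{-i}=v\qquad(y\in Y,\ v\in\mathbb R^d).$$

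*(c) For each $(t_i,p)$ there is $x_i$ such that $(t_i,x_i,p)$ is $T_{-i}$-flexible.*

*Proof* (a) This follows from the continuity of $g_i$ and the compactness of the unit sphere.

(b) Since $\lambda_{-i}$ has full support, point masses in $W$ can be approximated by probability densities in $C_c(W)$. By compactness of $Y$ and of the sphere, there are finitely many such densities $\psi_l$ and a constant $c$ with
$$\max_l\,h\cdot G_l(y)\ge|h|/c\quad(y\in Y,\ h\in\mathbb R^d),\qquad\text{where }G_l(y)=\int\psi_l\,g_i(y,\cdot)\,d\lambda_{-i}.$$
Thus the convex hull of the $G_l(y)$ contains the ball of radius $1/c$. Let $\theta(y,v)$ be the nonnegative solution of $\sum_l\theta_lG_l(y)=v$ of least Euclidean norm. It is Borel, and $|\theta|\le c|v|$. Take $w=\sum_l\theta_l\psi_l$ and enlarge $c$.

(c) Choose $t^0\in T_{-i}$ and let $x^0$ be the corresponding maximizer. By (A4), there are $t^1,\dots,t^d\in T_{-i}$ whose gradients at $x^0$ form a basis. Give each of them a small positive probability, give the rest to $t^0$, and let $x_i$ be the maximizer for this belief. It is close to $x^0$, so these $d$ gradients still form a basis at $x_i$. A strictly positive combination of all $d+1$ gradients vanishes there, which implies flexibility. $\square$

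The next lemma completes a small measure that describes one agent to a measure that describes the whole market, while using little of the supply.

**Lemma 2.3** *For each compact $L\subset Y_i\times T_{-i}$ there is a constant $c_L$ with the following property. If $\sigma$ is a measure on $L$ whose $t$-marginal is at most $\delta\lambda$, then there is a compactly supported measure $\tilde\sigma$ on $\Omega$ with*
$$e_i(\tilde\sigma)=e_i(\sigma),\qquad e_k(\tilde\sigma)=0\ \ (k\ne i),\qquad M\tilde\sigma\le c_L\,\delta\rho.$$

*Proof* Fix $j\ne i$. By Lemma 2.2(a), (c) and compactness, we can assign a closed ball $B(t_j,p)$ to each $(t_j,p)$ in the projection of $L$. The assignment is Borel and uses finitely many balls. All points $(t_j,x_j,p)$ with $x_j\in B(t_j,p)$ lie in one compact set of $T_{-j}$-flexible points. Let $w$ be given by Lemma 2.2(b) for this set.

Extend $\sigma$ to a measure $\sigma'$ on $\Omega$ by drawing $x_j$ uniformly from $B(t_j,p)$ and putting $x_k=x_k^*(t,p)$ for $k\ne i,j$. Then $e_i(\sigma')=e_i(\sigma)$, and $e_k(\sigma')=0$ for $k\ne i,j$.

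Obtain $\sigma''$ from $\sigma'$ as follows. Keep $y_j$, and replace $t_{-j}$ by a new point $t'_{-j}$ distributed according to the measure
$$w\big(y_j,-g_j(y_j,t_{-j}),t'_{-j}\big)\,\lambda_{-j}(dt'_{-j}).$$
Put $x_k=x_k^*(t_j,t'_{-j},p)$ for all $k\ne j$. Then $e_j(\sigma'')=-e_j(\sigma')$, and $e_k(\sigma'')=0$ for $k\ne j$. Let $\tilde\sigma=\sigma'+\sigma''$.

Under $\sigma'$, given $(t,p,x_i)$, the sum $z$ is uniform on a translate of $B(t_j,p)$. Hence $M\sigma'\le\delta/b_0$, where $b_0$ is the least volume of the balls. Replacing $w$ by a constant upper bound $c'$ only increases $\sigma''$, and the same argument gives $M\sigma''\le c'\delta/b_0$. Both measures are carried by a compact set that depends only on $L$. On that set $\rho(t,z)$ is bounded away from zero. $\square$

**Lemma 2.4** *Let $G$ be a finite set. There are Borel maps $\kappa_j^k:T_j\to G$, $k\ge1$, with the following property. For each $i$, each $u\in G^{n-1}$, each $\sigma$-finite measure $\mu$ and each $F\in L^1(\lambda_{-i}\otimes\mu)$,*
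$$\int F(t_{-i},\cdot)\Big(\mathbf 1\{\kappa^k_{-i}(t_{-i})=u\}-|G|^{1-n}\Big)\,d\lambda_{-i}\longrightarrow0\quad\text{in }L^1(\mu)\text{ as }k\to\infty.$$

*Proof* Since $\lambda_j$ is atomless, $(T_j,\lambda_j)$ carries an independent sequence $(\kappa_j^k)_k$ of uniform $G$-valued variables. The functions in parentheses are uniformly bounded and mutually orthogonal. By Bessel's inequality and the density of $L^2$ in $L^1$, their integrals against any integrable function tend to zero. Dominated convergence finishes the proof. $\square$

## 3. A New Density Theorem

**Theorem 3.1** *Under (A1)–(A4), the pure outcomes in $\mathcal O_c$ form a dense $G_\delta$ subset of $\mathcal O_c$.*

*Proof* Steps 1–4 approximate a fixed $\nu_0\in\mathcal S$, and Step 5 applies Baire's theorem.

Choose $b$ such that the $t$-marginal of $\nu_0$ is at most $b\lambda$. Let $S_i\subset Y_i$ and $K_i\subset T_{-i}$ be the projections of the support of $\nu_0$, and let $C_i$ be a compact neighbourhood of $S_i$. By (A4) and compactness, there is a relatively compact open set $W_i\supset K_i$ such that the vectors $g_i(y,t_{-i})$, $t_{-i}\in W_i$, span $\mathbb R^d$ for every $y\in C_i$. Put $L_i=C_i\times\operatorname{cl}W_i$. Let $O_i$ be the open set of $W_i$-flexible interior points of $C_i$.

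A *scheme of size $\delta$* consists of a measure $\nu$ on $\Omega$ and measures $\sigma_i$ on $L_i$ such that, for every $i$:

1) the $Y_i$-marginals of $\nu$ and $\sigma_i$ are carried by a compact subset of $O_i$;

2) the $(t,x)$-marginal of $\nu$ is absolutely continuous with respect to $\lambda\otimes dx$, and the $(t,x_i)$-marginal of $\sigma_i$ is absolutely continuous with respect to $\lambda\otimes dx_i$;

3) the $t$-marginals of $\nu$ and $\sigma_i$ are at most $b\lambda$ and $\delta\lambda$, respectively.

Put $r_i=e_i(\nu)+e_i(\sigma_i)$. The *error* of the scheme is $\sum_i\|r_i\|$, and the scheme is *exact* if its error is zero. Thus $\sigma_i$ is a small correction to the beliefs of agent $i$. All schemes live on fixed compact sets, where the $g_i$ are uniformly continuous and bounded by a constant $\Gamma$.

**Step 1. Small errors can be repaired.** *Given compact sets $Y_i'\subset O_i$ and $\delta'>0$, there is $\varepsilon>0$ with the following property. If $(\nu,\sigma)$ is a scheme of size $\delta$, carried by the sets $Y_i'$ and with error at most $\varepsilon$, then there is an exact scheme $(\nu',\sigma')$ of size $\delta+\delta'$ with $\nu'\le\nu$ and $\|\nu-\nu'\|\le\delta'$.*

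The $T_i$-marginal of $|r_i|$ has a density with respect to $\lambda_i$. Let $B_i$ be the set where this density exceeds $\sqrt\varepsilon$, so that $\lambda_i(B_i)\le\sqrt\varepsilon$. Let $\nu'$ be the restriction of $\nu$ to $\{t_j\notin B_j\text{ for all }j\}$, and let $\sigma_i^-$ be the restriction of $\sigma_i$ to $\{t_i\notin B_i\}$. Then $\|\nu-\nu'\|\le nb\sqrt\varepsilon$.

The measure $r_i'=e_i(\nu')+e_i(\sigma_i^-)$ vanishes over $B_i$. Elsewhere it differs from $r_i$ by the contribution of the states with $t_j\in B_j$ for some $j\ne i$. By 3), the $T_i$-marginal of $|r_i'|$ is therefore at most $(1+nb\Gamma)\sqrt\varepsilon\,\lambda_i$.

Write $r_i'=v_i|r_i'|$ with $|v_i|=1$. Take $w$ from Lemma 2.2(b) for $Y_i'$ and $W_i$, and put
$$\sigma_i'=\sigma_i^-+w\big(y,-v_i(y),t_{-i}\big)\,|r_i'|(dy)\,\lambda_{-i}(dt_{-i}).$$
Then $e_i(\nu')+e_i(\sigma_i')=0$. Conditions 1) and 2) hold because $|r_i'|$ is at most $\Gamma$ times the sum of the $Y_i$-marginals of $\nu$ and $\sigma_i$. The added measure has $t$-marginal at most $c(1+nb\Gamma)\sqrt\varepsilon\,\lambda$. It suffices to take $\varepsilon$ small.

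**Step 2. Trades can be moved to flexible points.** *There are a constant $b_1$ and, for all small $s>0$, exact schemes $(\nu_s,\sigma_s)$ of size $O(s)$ with $M\nu_s\le b_1\rho$. As $s\to0$, we have $\nu_s\to\nu_0$ weakly and $M\nu_s\to M\nu_0$ in $L^1(\lambda\otimes dz)$.*

Fix $i$. For $y=(t_i,x_i,p)$, write $y+\xi=(t_i,x_i+\xi,p)$. The set
$$\mathcal B=\Big\{(y,\beta)\in S_i\times\Delta(K_i):\ \int g_i(y,\cdot)\,d\beta=0\Big\}$$
is compact. Let $\beta_y$ be the conditional law of $t_{-i}$ given $y_i=y$ under $\nu_0$. By obedience, $(y,\beta_y)\in\mathcal B$ for almost every $y$.

Let $(y^0,\beta^0)\in\mathcal B$. By the choice of $W_i$, there are nonnegative $\psi_1,\dots,\psi_d\in C_c(W_i)$ such that the matrix $G(y)$ with columns $\int\psi_l\,g_i(y,\cdot)\,d\lambda_{-i}$ is invertible at $y^0$. Put
$$\theta(y,\beta,\xi,s)=-G(y+s\xi)^{-1}\int\!\!\int_0^1H_i(y+\tau s\xi,t_{-i})\,\xi\;d\tau\,\beta(dt_{-i}).$$
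The matrix $\int H_i(y^0,\cdot)\,d\beta^0$ is invertible, so there is $\xi^0$ with $\theta(y^0,\beta^0,\xi^0,0)=(1,\dots,1)$.

By continuity, there are a compact neighbourhood $\mathcal N$ of $(y^0,\beta^0)$ in $\mathcal B$ and a closed ball $\Xi$ around $\xi^0$ with the following properties. On $\mathcal N\times\Xi$, for all small $s$, the point $y+s\xi$ is interior to $C_i$, the matrix $G(y+s\xi)$ is invertible, and $\theta\in[\frac12,2]^d$. The fundamental theorem of calculus gives
$$\int g_i(y+s\xi,\cdot)\,d\beta+s\,G(y+s\xi)\,\theta=0.\tag{1}$$

For $s>0$, the point $y+s\xi$ is $W_i$-flexible. Indeed, if $h\cdot g_i(y+s\xi,\cdot)\le0$ on $W_i$, then (1) forces $h$ to be orthogonal to every column of $G(y+s\xi)$, so $h=0$. For fixed $s$, these points therefore form a compact subset of $O_i$.

Cover $\mathcal B$ by finitely many such neighbourhoods. Assign to $y$ the first one that contains $(y,\beta_y)$, together with its ball and its functions $\psi_l$ and $\theta$. Do this for every $i$.

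Let $(t,p,x)$ be distributed according to $\nu_0$, and draw $\xi_1,\dots,\xi_n$ independently and uniformly from the balls assigned to $y_1,\dots,y_n$. Let $\nu_s$ be the distribution of $(t,p,x+s\xi)$. Obtain $\sigma_{s,i}$ by keeping $y_i+s\xi_i$ and distributing $t_{-i}$ according to the measure
$$s\sum_l\theta_l(y_i,\beta_{y_i},\xi_i,s)\,\psi_l\,\lambda_{-i}.$$
This is a scheme of size $O(s)$. Given $(y_i,\xi_i)$, the original $t_{-i}$ has law $\beta_{y_i}$, so the scheme is exact by (1). Clearly $\nu_s\to\nu_0$.

Split $\nu_0$ into finitely many parts according to the profile $\alpha$ of assigned balls, and let $\rho_\alpha$ be their $(t,z)$-densities. Then
$$M\nu_s=\sum_\alpha\rho_\alpha*k_{\alpha,s},$$
where the convolution is in $z$ and $k_{\alpha,s}$ is the law of $s\sum_i\xi_i$ for the profile $\alpha$. Continuity of translations in $L^1$ gives $M\nu_s\to M\nu_0$. Each $\rho_\alpha$ is bounded, so $M\nu_s$ is bounded uniformly in $s$. It also vanishes outside a fixed compact subset of $T\times Z$. This gives $b_1$.

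**Step 3. The excess density can be made uniformly small.** *For each $\delta>0$ there is an exact scheme of size $\delta$ with $\|\nu-\nu_0\|_{BL}\le\delta$ and $M\nu\le(1+\delta)\rho$.*

We cannot simply delete the excess from $\nu_s$, because the tolerance in Step 1 depends on $s$. Instead we average over several values of $s$.

Put $F_s=\{M\nu_s>(1+\delta/2)\rho\}$. Since $M\nu_0\le\rho$,
$$\int_{F_s}\rho\le\frac2\delta\,\|M\nu_s-M\nu_0\|_{L^1}\longrightarrow0.$$
Consider only those $s$ for which the scheme of Step 2 has size $\delta/2$ and $\|\nu_s-\nu_0\|_{BL}\le\delta/3$. Let $\varepsilon(s)$ be given by Step 1 for the compact sets carrying that scheme and for $\delta'=\delta/3$.

Fix an integer $N\ge2b_1/\delta$. Choose $s_1,\dots,s_N$ successively, so small that for each $k$
$$b_1\sum_{l>k}\int_{F_{s_l}}\rho\le\min\Big\{\frac\delta3,\frac{\varepsilon(s_k)}{n\Gamma}\Big\}.$$
Delete from $\nu_{s_k}$ the part where $(t,z)\in\bigcup_{l>k}F_{s_l}$. This removes mass at most $\delta/3$ and creates an error at most $\varepsilon(s_k)$. Repair the result by Step 1, and average the $N$ exact schemes so obtained. The average is exact, has size $\delta$, and is within $\delta$ of $\nu_0$.

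Consider a point $(t,z)$. If it lies in none of the $F_{s_k}$, all $N$ densities are at most $(1+\delta/2)\rho$ there. Otherwise, let $k$ be the largest index with $(t,z)\in F_{s_k}$. The densities with smaller index vanish there, the $k$-th is at most $b_1\rho$, and the others are at most $(1+\delta/2)\rho$. In both cases the average is at most $(1+\delta)\rho$.

**Step 4. Recommendations can be encoded in the price.** *For each $\delta>0$ there is an exact scheme of size $2\delta$ with $\|\nu-\nu_0\|_{BL}\le3\delta$ and $M\nu\le(1+\delta)\rho$, and there are Borel functions $\varphi,X_i$, such that $\nu$-almost everywhere*
$$|p-\varphi(t,z)|\le\delta,\qquad|x_i-X_i(t_i,p)|\le\delta\quad(i=1,\dots,n).\tag{2}$$

Start from the scheme of Step 3, and put $m=M\nu$. Choose compact neighbourhoods $Y_i'\subset O_i$ of the sets carrying it. Let $\varepsilon$ be given by Step 1 for these neighbourhoods and for $\delta'=\delta$.

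We make three changes. Each can be arranged to move the prices, to increase the error, and to move $\nu$ in $\|\cdot\|_{BL}$ by arbitrarily small amounts. Each keeps $M\nu\le m$ and preserves the $t$-marginals of the $\sigma_i$.

*(i) Rounding the price.* In $\nu$ and in all $\sigma_i$, replace $p$ by a nearby point $q$ of a finite set $Q$, using one Borel rounding map. The new $r_i$ is the image of the old one, which is zero, plus a term caused by the change in $g_i$. That term is small by uniform continuity. By 2), the measures now have densities $f(t,q,x)$ and $f_i(t,q,x_i)$.

*(ii) Rounding the probabilities.* Let $m_q$ be the $(t,z)$-density of the part of $\nu$ with price $q$. For a large integer $N$, put
$$\pi_q(t,z)=N^{-1}\lfloor Nm_q/m\rfloor,$$
with the convention $0/0=0$. Multiply $f$ by $m\pi_q/m_q$, and keep the name $f$. This deletes at most the fraction $|Q|/N$ of the mass. The part with price $q$ now has density $m\pi_q$.

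Let $\mathbb Z_N$ be the cyclic group of order $N$. Choose disjoint sets $J_q(t,z)\subset\mathbb Z_N$, Borel in $(t,z)$, with $N\pi_q(t,z)$ elements. For $N$ large we can also divide the trades occurring in $C_i$ into $N$ Borel cells of diameter at most $\delta$. Let $\ell_i(x_i)\in\mathbb Z_N$ be the label of the cell containing $x_i$.

*(iii) Encryption.* Choose distinct prices $\Pi(q,\gamma)$, for $q\in Q$ and $\gamma\in\mathbb Z_N^n$, with $\Pi(q,\gamma)$ very close to $q$. Apply Lemma 2.4 with $G=\mathbb Z_N^2$, and write $\kappa_j^k(t_j)=(u_j,u_j')$ for the *key* of agent $j$. Define $\nu^k$ and $\sigma_i^k$ by the following densities at the price $\Pi(q,\gamma)$:
$$f^k=f(t,q,x)\,\frac{\mathbf 1\{u_1'+u_2'\in J_q(t,z)\}}{\pi_q(t,z)}\,\prod_{j=1}^n\mathbf 1\{\gamma_j=\ell_j(x_j)+u_j\},$$
$$f_i^k=f_i(t,q,x_i)\,A_i,\qquad\text{where }A_i=N^{1-n}\,\mathbf 1\{\gamma_i=\ell_i(x_i)+u_i\}.$$
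Since $\sum_\gamma A_i=1$, the $t$-marginal of $\sigma_i$ is unchanged. Moreover,
$$M\nu^k=m\sum_q\mathbf 1\{u_1'+u_2'\in J_q\}\le m.$$

Under $\nu^k$, the point $q$ is determined by $(t,z)$, because the $J_q$ are disjoint. The label $\ell_i(x_i)=\gamma_i-u_i$ is determined by $(t_i,p)$. Thus (2) holds.

We next estimate the error. Regard the keys of the agents other than $i$ as free variables. The average of $f^k$ over them is $fA_i$, whatever the key of agent $i$. Here we use that at least one of the agents $1,2$ differs from $i$, so that $u_1'+u_2'$ is uniform.

Expand $f^k$ according to the finitely many values of the keys, and apply Lemma 2.4 to each term. The lemma applies because each term is at most $Nf$. It follows that the density of $r_i$ at $(t_i,x_i,\Pi(q,\gamma))$ equals
$$A_i\int g_i\big(x_i,\Pi(q,\gamma),t\big)\Big(\int f(t,q,x)\,dx_{-i}+f_i(t,q,x_i)\Big)\,d\lambda_{-i},\tag{3}$$
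up to a term that tends to zero in $L^1(\lambda_i\otimes dx_i)$ as $k\to\infty$.

If $\Pi(q,\gamma)$ is replaced by $q$, the integral in (3) is the density of $r_i$ after change (ii). Since $\sum_\gamma A_i=1$, the increase in the error is arbitrarily small when we first choose $\Pi(q,\gamma)$ close to $q$ and then choose $k$ large. The same use of Lemma 2.4 shows that the $(t,q,x)$-density $\sum_\gamma f^k$ tends to $f$ weakly in $L^1$. So the change in $\|\cdot\|_{BL}$ is also arbitrarily small.

We can therefore arrange that the three changes give a scheme of size $\delta$, carried by the $Y_i'$, with error at most $\varepsilon$ and within $2\delta$ of $\nu_0$. Repair it by Step 1. This only decreases $\nu$, so (2) and the bound on $M\nu$ are preserved.

**Step 5. Conclusion.** Let $\mu\in\mathcal O_c$ and $0<\eta<1$. Choose $\nu_0\in\mathcal S$ with $\|\nu_0-\mu\|_{BL}<\eta$. In particular, $\|\nu_0\|>1-\eta$. Take the scheme of Step 4, and apply Lemma 2.3 to each $\sigma_i$. The constant $c=1+2\sum_ic_{L_i}$ does not depend on $\delta$, and
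$$\nu^\sharp=\frac1{1+c\delta}\Big(\nu+\sum_i\tilde\sigma_i\Big)$$
belongs to $\mathcal S$. Fill the unused part of the supply distribution with the full-information outcome:
$$\hat\nu=\nu^\sharp+\Big(1-\frac{M\nu^\sharp}{\rho}\Big)(t,z)\;\nu^*.$$
Then $\hat\nu$ is an outcome. Restricting the second term to compact sets shows that $\hat\nu\in\mathcal O_c$.

The probability measure $\hat\nu$ dominates $\nu/(1+c\delta)$, and $1-\eta-3\delta\le\|\nu\|\le1+\delta$. Hence $\|\hat\nu-\nu\|\le2\eta$ for small $\delta$. If also $3\delta\le\eta$, then Step 4 gives
$$\|\hat\nu-\mu\|_{BL}\le4\eta,\qquad V(\hat\nu)\le3(n+1)\eta.$$

Thus each set $\{\nu\in\mathcal O_c:V(\nu)<1/k\}$ is dense in $\mathcal O_c$. By Lemma 2.1, these sets are open in the Polish space $\mathcal O_c$, and their intersection is the set of pure outcomes in $\mathcal O_c$. Baire's theorem completes the proof. $\square$

Together with Lemma 2.1(b), this gives the following result.

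**Corollary 3.1** *If (A1)–(A4) hold and the signal spaces are compact, then the pure outcomes form a dense $G_\delta$ subset of $\mathcal O$.*

## 4. Application to Rational Expectations Equilibria

### 4.1 The Model of a Noisy Market

There are $n$ price-taking agents, $d$ assets and a numeraire. Agent $i$ observes her signal $t_i$ and the price. Nobody observes the supply $z$. The number $U_i(x_i,p,t)$ is the expected utility of buying $x_i$ at the price $p$, given all the signals. The supply carries no further information about payoffs.

**Definition 4.1** A *rational expectations equilibrium* consists of a Borel price function $\varphi:T\times Z\to P$ and Borel demand schedules $X_i(t_i,p)$ such that, with $p=\varphi(t,z)$, almost surely:

1) $\sum_iX_i(t_i,p)=z$;

2) for every $i$, the trade $X_i(t_i,p)$ maximizes $\mathbb E[U_i(\cdot,p,t)\mid t_i,p]$ on $D_i(p)$.

Let $\mathcal R$ be the set of laws of $(t,p,x)$ generated by these equilibria.

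*Remark 4.1* This is the usual exact concept. The price is not randomized, the agents condition on its exact value, and neither optimality nor market clearing is approximate.

### 4.2 Examples of Noisy Markets

*Example 4.1* Consider Hellwig's model [12] with $n\ge2$ traders. There is one asset with a normal payoff. Each signal is the payoff plus an independent normal error, and the supply is normal and independent of these variables. Given $t$, the payoff has constant variance $\Sigma>0$ and a mean $v(t)$ that is affine and depends on every signal. With absolute risk aversion $\alpha_i$,
$$U_i=-\exp\big(-\alpha_ix_i(v(t)-p)+\tfrac12\alpha_i^2\Sigma x_i^2\big),\qquad x_i^*=\frac{v(t)-p}{\alpha_i\Sigma}.$$
Assumptions (A1)–(A4) hold with $T_i=P=D_i(p)=Z=\mathbb R$.

*Example 4.2* This example has wealth effects. The payoff vector takes the values $R_1,\dots,R_k\in\mathbb R^d$, whose convex hull has nonempty interior $P$. Their conditional probabilities $\pi_j(t)$ are positive and continuous. For each $i$ and $t_i$, assume that the vectors $(\pi_j(t_i,t_{-i}))_{j\le k}$ span $\mathbb R^k$.

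Agent $i$ has wealth $w_i>0$ and a $C^2$ utility $u_i$ on $(0,\infty)$, with $u_i'>0>u_i''$ and $u_i'(0+)=\infty$. Constant relative risk aversion is a special case. Put
$$U_i=\sum_j\pi_j(t)\,u_i(c_j),\qquad c_j=w_i+x_i\cdot(R_j-p),$$
and let $D_i(p)$ be the bounded set where all $c_j>0$. Then (A2) holds. If $h\cdot g_i=0$ for all $t_{-i}$, then $h\cdot(R_j-p)=0$ for all $j$, so $h=0$. This is (A4).

To verify (A3), fix $t$ and put $\bar p=\frac1k\sum_jR_j$. We claim that
$$x_i^*\cdot(\bar p-p)=\tfrac1k\sum_jc_j-w_i\longrightarrow\infty\qquad\text{as }p\to\partial P.$$
Otherwise the $c_j$ stay bounded along a sequence. Put $S=\sum_j\pi_ju_i'(c_j)$ and $q_j=\pi_ju_i'(c_j)/S$. The first-order condition gives $\sum_jq_jR_j=p$, and hence $\sum_jq_jc_j=w_i$. Since $p\to\partial P$, we have $\min_jq_j\to0$, so $S\to\infty$. Then
$$w_i\le w_i/2+u_i'(w_i/2)\max_jc_j/S\longrightarrow w_i/2,$$
a contradiction.

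So, for each $z\in\mathbb R^d$, we have $(\sum_ix_i^*-z)\cdot(\bar p-p)>0$ near $\partial P$, and Brouwer's theorem gives a clearing price. Thus $Z=\mathbb R^d$, and any distribution satisfying (A1) is allowed.

### 4.3 The Closure of the Set of Equilibria

**Theorem 4.1** *Let a noisy market satisfy (A1)–(A4).*

*1) If the signal spaces are compact, then $\operatorname{cl}\mathcal R=\mathcal O$, and $\mathcal R$ is a dense $G_\delta$ subset of $\mathcal O$. That is, a law of $(t,p,x)$ is a weak limit of rational expectations equilibria if and only if $(t,\sum_ix_i)$ has the given distribution of signals and supply, and*
$$\mathbb E\big[\nabla_{x_i}U_i(x_i,p,t)\mid t_i,x_i,p\big]=0\qquad(i=1,\dots,n).$$

*2) In general, $\emptyset\ne\mathcal O_c\subset\operatorname{cl}\mathcal R\subset\mathcal O$.*

*Proof* Apply (A2) along a countable compact exhaustion of $D_i$. It shows that conditional expected utility is almost surely finite and concave, and can be differentiated under the expectation. So condition 2) of Definition 4.1 is equivalent to $\mathbb E[g_i\mid t_i,p]=0$. When $x_i$ is a function of $(t_i,p)$, this is obedience. Hence $\mathcal R$ is exactly the set of pure outcomes. Now apply Theorem 3.1, Corollary 3.1 and Lemma 2.1(a). $\square$

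In the compact case, the supremum over equilibria of the expectation of any bounded continuous statistic is therefore the value of a linear program over $\mathcal O$. Moreover, giving the agents more information cannot produce behaviour outside $\operatorname{cl}\mathcal R$.

**Corollary 4.1** *Assume (A1)–(A4) and compact signal spaces. Give each agent an additional private signal $s_i$, jointly distributed with $(t,z)$ in any way, and keep the utilities $U_i(x_i,p,t)$. For every rational expectations equilibrium of the new market, even one with a random price, the law of $(t,p,x)$ is a limit of equilibria of the original market.*

*Proof* We have $\mathbb E[g_i\mid t_i,s_i,p]=0$, and $x_i$ is a function of $(t_i,s_i,p)$. By iterated expectations, the law is obedient. $\square$

Equilibria of the kind found in [14] and [18] correspond to a single point of $\mathcal O_c$.

**Corollary 4.2** *Under (A1)–(A4), there are rational expectations equilibria whose prices and trades converge in probability to the full-information prices and trades of Example 2.1.*

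*Proof* Take equilibria whose laws converge to $\nu^*$. Approximate $(p^*,x^*)$ in probability by a continuous function $\Phi(t,z)$, and test the weak convergence on $\min\{1,|(p,x)-\Phi(t,z)|\}$. $\square$

Other points of $\mathcal O$ give very different equilibria.

*Example 4.3* Let $n=3$. Let the $t_i$ be independent and uniform on $[-1,1]$, and let $z$ be an independent normal variable. Put $U_i=(v_i(t)-p)x_i-x_i^2/2$ for $x_i,p\in\mathbb R$, with
$$v_1=t_2+t_3,\qquad v_2=t_3-t_2,\qquad v_3=t_2-t_3.$$
Assumptions (A1)–(A4) hold. The formulas
$$p=-z/3,\qquad x_1=t_2+t_3-p,\qquad x_2=-t_2-p,\qquad x_3=-t_3-p$$
define an outcome. In any equilibrium, $x_i+p=\mathbb E[v_i\mid t_i,p]$. So Theorem 4.1 gives exact equilibria along which, in mean square,
$$\mathbb E[t_2+t_3\mid t_1,p]\to t_2+t_3,\qquad\mathbb E[t_3\mid t_2,p]\to0,\qquad\mathbb E[t_2\mid t_3,p]\to0.$$
Agent 1, whose signal is irrelevant to all payoffs, reads $t_2+t_3$ from the price almost exactly. Agent 2 sees the same price and knows $t_2$, yet her forecast of $t_3$ hardly moves.

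This example also shows that atomlessness cannot be omitted from Theorem 4.1. If $T_1$ is a single point, the formulas still define an outcome. But $\mathbb E[t_2+t_3\mid t_1,p]-t_2$ is then known to agent 2. So the first limit forces $\mathbb E[t_3\mid t_2,p]\to t_3$, which contradicts the second.

*Example 4.4* The positivity of $\rho$ on all feasible supplies cannot be omitted either. Let $n=2$, let the $t_i$ be independent and uniform on $[0,1]\cup[2,3]$, and put $\omega_i=\mathbf 1\{t_i\ge2\}$. Use the quadratic utilities above, with $v_1=\omega_1-3\omega_2=-v_2$. Let $z$ be independent of $t$, with a continuous density supported in $[-\frac15,\frac15]$. All the other hypotheses hold.

Suppose that there is an equilibrium, and put
$$\epsilon_1=\omega_2-\mathbb E[\omega_2\mid t_1,p],\qquad\epsilon_2=\omega_1-\mathbb E[\omega_1\mid t_2,p].$$
Market clearing reads $z=3\epsilon_1+\epsilon_2-2p$. Hence $\mathbb E[z\mid p]=-2p$ and $|3\epsilon_1+\epsilon_2|\le\frac25$. This gives $|\epsilon_1|\le\frac7{15}<\frac12$.

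So $\omega_2$ is the integer nearest to $\mathbb E[\omega_2\mid t_1,p]$. It is therefore known to agent 1, and $\epsilon_1=0$. Then $|\epsilon_2|\le\frac25$, and in the same way $\epsilon_2=0$. But now $p=-z/2$ is independent of $t$, so $|\epsilon_1|=\frac12$, a contradiction. This market has no equilibrium, although it has the full-information outcome.

## 5. Concluding Remarks

For markets that satisfy (A1)–(A4) and have compact signal spaces, market clearing and obedience are the only restrictions imposed by rational expectations that survive weak limits. Any sharper closed prediction needs a further selection principle, such as regularity of the price function. Our proof gives no regularity beyond measurability.

Two cases are not settled. For noncompact signal spaces, including Example 4.1, we do not know whether $\mathcal O_c=\mathcal O$. Also, (A1) and (A4) exclude agents who have no signal and agents who have nothing to learn, so the two-group model of [11] is not covered.
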